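# Exactness of the Lagrange multiplier method at intermediate ranks for correlation kernels with a diagonal kink

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange multiplier method of Zhang and Wu returns the nearest correlation matrix of rank $n$ provided that the $n$th eigenvalue at the optimal multiplier is simple. We prove this simplicity for $N\times N$ matrices sampled on a uniform grid from any kernel on an interval that is strictly positive definite on measures, is $C^4$ on each side of the diagonal, and has a kink along the diagonal. The result holds for $n_0\le n\le\nu_0N$. Here $\nu_0$ is any number below an explicit threshold, which equals 1 for stationary kernels, and $n_0$ depends on the kernel and on $\nu_0$ but not on $N$. In this range there is no duality gap, the nearest matrix is unique, and we determine the optimal error up to a factor $1+O(n^{-1}\log n)$. When $n\to\infty$ and $n/N\to0$, this error is asymptotically twice that of the truncated singular value decomposition.

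*Keywords:* Low-rank approximation; Correlation matrix; Lagrange duality; Simple eigenvalue; Transfer matrix

## 1. Introduction

An interest-rate model with $n$ random factors has an instantaneous correlation matrix of rank at most $n$. Its calibration to a given $N\times N$ matrix $C$ therefore leads to the problem

$$
\varepsilon_n=\min\{\|C-X\|_F:\ \operatorname{rank}X\le n,\ \operatorname{diag}(X)=\operatorname{diag}(C)\}. \tag{1}
$$

Without the diagonal constraint, the truncated singular value decomposition (SVD) solves this problem [2]. With the constraint, local methods such as those of [5,10,12] do not by themselves guarantee a global solution.

Zhang and Wu [15] (see also [14]) proposed to minimize a convex function of $N$ multipliers $d$ and then to truncate the spectral decomposition of $C+\operatorname{diag}(d)$. They showed that this solves (1) if the $n$th eigenvalue at the minimizer is simple. The condition can fail. Later work uses it to test a computed solution [5,10], or develops methods that run without it [4,8]. To our knowledge it has not been proved for the standard forward-rate correlations with a positive long-term level, which include the first test family of [15].

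In this paper we prove it for every strictly positive definite kernel on an interval that is smooth off the diagonal and decorrelates linearly across it; see (A1)–(A3) below. The rank may be anywhere between a constant $n_0$ and a fixed fraction of $N$. We need no sign condition, Markov property or stationarity. We also find the price of the diagonal constraint: for $1\ll n\ll N$ it doubles the SVD error, for every kernel in the class. We do not estimate $n_0$, so the theorem does not certify a particular three-factor computation.

The inverse of $C$ is tridiagonal up to a small full matrix. A three-term recurrence has no double eigenvalue [3], and this survives a small perturbation if the solutions of the recurrence grow slowly. However, the coefficients of our recurrence contain the unknown multipliers, and a small oscillation at the resonant frequency could cause exponential growth. Most of the paper shows that optimality of the multipliers excludes such an oscillation.

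Several ideas come from mathematical physics. Lemma 4.2 is a local form of the Hohenberg–Kohn monotonicity argument [6], based on the double commutator of the IMS formula [1]. The logarithm in Lemma 5.3 is the one behind the Peierls instability [9]. We also use a Tauberian argument of Pleijel [11] and Prüfer variables as in [7]. The versions we need are proved here.

Section 2 describes the kernels and Section 3 states the results. Sections 4 and 5 estimate the multipliers, Section 6 proves the theorems, and Section 7 concludes.

*Notation.* We write $\operatorname{diag}(X)$ for the vector of diagonal entries of $X$, $D$ for the diagonal matrix of a vector $d$, and $e_i$ for the $i$th unit vector. Eigenvalues are in decreasing order. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on the kernel and on the number $\nu_0$ of Theorem 3.1, as do the constants in $O(\cdot)$ and $\asymp$.

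## 2. Correlation kernels of the market model

Let $c$ be a continuous symmetric function on $[0,1]^2$, and let $C=(c(i/N,j/N))_{i,j=1}^N$. We assume the following.

**(A1)** $c$ is of class $C^4$ on the closed triangle $s\le t$.

**(A2)** With derivatives taken in that triangle, $\beta(t)=\frac12(c_s-c_t)(t,t)>0$ on $[0,1]$.

**(A3)** $\iint c\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$ on $[0,1]$.

If $c(t,t)=1$, then $c(s,t)=1-\beta(t)|s-t|+O(|s-t|^2)$, so $\beta$ is the local rate of decorrelation. We do not need this normalization. The class is preserved by positive $C^4$ weights and by $C^4$ diffeomorphisms of the interval, so smoothly weighted Frobenius norms and smoothly graded maturities are included.

The first test problem of [15] belongs, after a change of time scale, to the family

$$
c(s,t)=\rho+(1-\rho)\exp\big[-(b_1+b_2\max(s,t))\,|s-t|\big],\qquad 0\le\rho<1,\ b_1>0,\ b_2\ge0. \tag{2}
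$$

Here (A1) is clear and $\beta(t)=(1-\rho)(b_1+b_2t)$. To check (A3), put $\psi(t)=b_1t+b_2t^2/2$ and write the exponential as

$$
e^{-|\psi(s)-\psi(t)|}\,e^{-b_2s^2/2}\,e^{-b_2t^2/2}\sum_{m\ge0}\frac{(b_2st)^m}{m!}.
$$

Since $e^{-|x|}$ has a positive Fourier transform, every term is positive semidefinite and the term $m=0$ satisfies (A3).

Let $1/(2p_i)$ be the mean of $\beta$ over $[i/N,(i+1)/N]$ for $i<N$, and let $p_N=p_{N-1}$. Then $p_i\asymp1$ and $|p_{i+1}-p_i|\le K/N$. The next lemma is related to Shepp's description of the Gaussian measures equivalent to Wiener measure [13]. It is proved in Appendix A.

**Lemma 2.1.** *Under* (A1)–(A3) *we have $\lambda_j(C)\le KN/j^2$, and there is a symmetric matrix $Q$ such that*

$$
y^TC^{-1}y=N\sum_{i<N}p_i(y_{i+1}-y_i)^2+y^TQy,\qquad \sum_{i,j}|Q_{ij}|\le K. \tag{3}
$$

## 3. The multiplier problem and the main results

The method of [15] minimizes

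$$
V(d)=\max_{\operatorname{rank}X\le n}\big\{\|d\|_2^2-\|C+D-X\|_F^2\big\}. \tag{4}
$$

The expression in braces equals $-\|C-X\|_F^2-2d^T\operatorname{diag}(C-X)$. Hence $V$ is convex and $-V(d)\le\varepsilon_n^2$. The number $\varepsilon_n^2+\min V$ is the *duality gap*. We denote by $C(d)$ a maximizer in (4), that is, a truncated SVD of $C+D$.

To allow for multiple eigenvalues, we define a *state at level* $\lambda>0$ to be a pair $(d,P)$ with $0\le d_i<\lambda$ and

$$
P=\sum_a\theta_au_au_a^T,\qquad 0\le\theta_a\le1,\qquad \theta_a=1\text{ if }\lambda_a>\lambda,\qquad\theta_a=0\text{ if }\lambda_a<\lambda. \tag{5}
$$

Here $(\lambda_a,u_a)$ is an orthonormal eigensystem of $H=C+D$. The *defect* of the state is

$$
F=\operatorname{diag}(HP-C)=d-\operatorname{diag}(H(I-P)), \tag{6}
$$

and the state is *balanced* if $F=0$.

**Lemma 3.1.** *Let $C$ be positive definite and $1\le n<N$. Then $V(d)\to\infty$ as $d\to\infty$. Every minimizer $d$ of $V$ belongs to a balanced state at level $\lambda=\lambda_n(C+D)$ with $\operatorname{tr}P=n$.*

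**Proof.** For the first statement take $X=d_ie_ie_i^T$ in (4), with $|d_i|$ maximal. The resulting lower bound grows quadratically in $|d_i|$.

The maximum in (4) may be restricted to symmetric $X$. At a minimizer, $0$ is a subgradient of $V$. So some convex combination $\bar X$ of symmetric maximizers has $\operatorname{diag}(\bar X)=\operatorname{diag}(C)$, that is, $d=\operatorname{diag}(H-\bar X)$.

Suppose that $\mu=\min_id_i<0$. Then $H\succ\mu I$. For each symmetric maximizer $X$, every nonzero eigenvalue of $H-X$ is an eigenvalue of $H$. Thus $H-\bar X\succ\mu I$, and $d_i>\mu$ for all $i$, a contradiction. Therefore $d\ge0$ and $H\succ0$. It follows that $\bar X=HP$ with $P$ as in (5) and $\operatorname{tr}P=n$. Finally, $(HP)_{ii}=C_{ii}>0$ gives $P_{ii}>0$, so $d_i\le\lambda(1-P_{ii})<\lambda$. □

We now define the range of ranks. The function $\Xi$ below increases from 0 to 2 on $[0,\pi]$, and $\sqrt\Xi$ is smooth with positive derivative there. For $0<h\le h_*=\sqrt{2/\max\beta}$ put

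$$
\Xi(k)=\frac{k(1-\cos k)}{k+\sin k},\qquad k_h(t)=\Xi^{-1}\big(h^2\beta(t)\big),\qquad \nu(h)=\frac1\pi\int_0^1k_h(t)\,dt, \tag{7}
$$

and let $\nu_*=\nu(h_*)$. If $\beta$ is constant, then $\nu_*=1$. For the first test kernel of [15] we have $\min\beta/\max\beta=0.8$, which gives $\nu_*>0.84$.

**Theorem 3.1.** *Assume* (A1)–(A3) *and let $0<\nu_0<\nu_*$. There is $n_0=n_0(c,\nu_0)$ such that the following hold whenever $n_0\le n\le\nu_0N$.*

(1) *For every minimizer $d^*$ of $V$, the $n$th eigenvalue of $C+D^*$ is simple.*

(2) *The duality gap is zero. The matrix $C(d^*)$ is positive semidefinite and is the unique solution of problem* (1).

(3) *If $V(d^{(m)})\to\min V$, then $C(d^{(m)})$ converges to that solution.*

**Theorem 3.2.** *Under the same assumptions, define $\bar h$ by $\nu(\bar h)=n/N$, and put $k=k_{\bar h}(t)$. Then*

$$
\varepsilon_n^2=\frac{1+O(n^{-1}\log n)}{\pi N}\int_0^1\beta^2\Big(\frac1k\cot^2\frac k2+\frac12\cot\frac k2+\frac16\cot^3\frac k2\Big)dt. \tag{8}
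$$

*In particular, as $n\to\infty$ and $n/N\to0$,*

$$
\varepsilon_n\sim\frac{4N}{\sqrt3\,\pi^2n^{3/2}}\Big(\int_0^1\sqrt\beta\,dt\Big)^2\sim2\min_{\operatorname{rank}X\le n}\|C-X\|_F. \tag{9}
$$

**Example.** Theorem 3.1 can fail if (A3) fails in a single direction. The kernel $c(s,t)=\cosh(|s-t|-\frac12)/\cosh\frac12$ is positive semidefinite and satisfies (A1) and (A2). Its quadratic form vanishes only on multiples of the difference of the point masses at 0 and 1.

The matrix $C$ is a positive definite circulant, with eigenvalues proportional to $1/(\cosh(1/N)-\cos(2\pi m/N))$. By convexity and symmetry, $V$ has a constant minimizer. Let $n<N$ be even, and suppose that the gap is zero. A solution of (1) is then a maximizer in (4) for this constant $d$. So it equals a circulant plus $\lambda uu^T$, where $u_i$ is proportional to $\cos(\pi ni/N+\phi)$. Its diagonal can be constant only if $2n=N$. Hence the gap is positive for every even $n<N$ other than $N/2$.

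For fixed $n$ and $N$, the gap persists when we add a small positive multiple of $e^{-|s-t|}$, which restores (A3). Thus $n_0$ must depend on the kernel.

## 4. Bounds for the multipliers

Fix $h_1<h_*$ with $\nu(h_1)>\nu_0$. To a level $\lambda$ we attach $h=(\lambda N)^{-1/2}$ and $L=Nh$. We call the level *admissible* if $h\le h_1$ and $L$ exceeds a sufficiently large constant. We place the index $i$ at the point $ih$ of $[0,L]$.

Until the end of Lemma 6.1 we fix an admissible level and divide $C$, $d$ and $F$ by $\lambda$, keeping their names. The level is then 1, and after rescaling $Q$, (3) becomes

$$
C^{-1}=J+Q,\qquad y^TJy=h^{-2}\sum_{i<N}p_i(y_{i+1}-y_i)^2,\qquad\sum_{i,j}|Q_{ij}|\le\frac K{hL}. \tag{10}
$$

Let $\|y\|_+^2=\|y\|_2^2+\bar y^TJy$, and let $\|\cdot\|_-$ be the dual norm. Then $\|f\|_-\le\|f\|_2$ and

$$
\|e_i-e_j\|_-^2\le Kh^2|i-j|,\qquad\|e_i\|_-^2\asymp h,\qquad\|Qy\|_-\le KL^{-1}\|y\|_+. \tag{11}
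$$

The first bound is the Cauchy–Schwarz inequality. Averaging it over $\lceil1/h\rceil$ neighbors of $i$ gives $\|y\|_\infty^2\le Kh\|y\|_+^2$, and a tent function of that width gives the lower bound for $\|e_i\|_-$. The last bound then follows from (10).

For a state put $R=(I+H)^{-1}$ and

$$
G=\big(C^{-1}+(I+D)^{-1}\big)^{-1}=CR(I+D)=C-CRC,\qquad y_a=CRu_a=\frac{(\lambda_aI-D)u_a}{1+\lambda_a}. \tag{12}
$$

By (11), $y^TG^{-1}y\asymp\|y\|_+^2$. Hence

$$
f^TGf\asymp\|f\|_-^2,\qquad\|Gf\|_+\le K\|f\|_-,\qquad\sum_a(f^Ty_a)^2\le K\|f\|_-^2. \tag{13}
$$

In particular $G_{ii}\asymp h$ and $\sum_ay_a(i)^2\le Kh$.

**Lemma 4.1.** (1) *For any state with $d_i\le3/4$, we have $(H^m(I-P))_{ii}-d_i^m=O(h)$ for $m=0,1,2$.*

*For a balanced state and every $i$:*

(2) *$P_{ii}\asymp h$.*

(3) *If $d_i\ge3/4$, then $d_j>5/8$ whenever $h|i-j|\le\kappa$.*

(4) *$h\sum_{j:\,h|i-j|\le1}(1-d_j)^{-1}\le K$.*

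**Proof.** By (12), $C_{ii}=G_{ii}+\sum_a(1+\lambda_a)y_a(i)^2$. Thus $F_i=\Phi_i(d_i)$, where

$$
\Phi_i(t)=\sum_a\varphi_a(t)y_a(i)^2-G_{ii},\qquad\varphi_a(t)=\frac{\theta_a\lambda_a(1+\lambda_a)^2}{(\lambda_a-t)^2}-(1+\lambda_a),\qquad0\le t<1. \tag{14}
$$

The fraction is read as 0 if $\theta_a=0$. We have $\varphi_a'\ge2\theta_a$. Also $|\varphi_a(t)|\le K$ if $t\le3/4$ or $\lambda_a>2$.

(1) If $\theta_a>0$, then $|u_a(i)|\le K|y_a(i)|$, so $P_{ii}\le Kh$. By (14), $F_i=O(h)$. These are the cases $m=0,1$. The case $m=2$ follows from them and from $((H-d_iI)^2(I-P))_{ii}\le4\sum_ay_a(i)^2$.

(2) The equation $\Phi_i(d_i)=0$ gives $\sum_{\lambda_a\le2}\theta_a\lambda_au_a(i)^2\le Kh$. For $\lambda_a>2$ we have $|u_a(i)|\le3|y_a(i)|$. So $P_{ii}\le Kh$. The same equation gives

$$
G_{ii}\le\sum_a\theta_au_a(i)^2\Big(\lambda_a-\frac{(\lambda_a-d_i)^2}{1+\lambda_a}\Big)\le3P_{ii}.
$$

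(3) Suppose that $d_j\le5/8$. Then $\sum_a\theta_ay_a(j)^2\ge\kappa P_{jj}$, so $\Phi_j(3/4)\ge\kappa h$. By (11) and (13),

$$
|\Phi_i(3/4)-\Phi_j(3/4)|\le Kh\sqrt{h|i-j|}.
$$

If $h|i-j|$ is small, it follows that $\Phi_i(3/4)>0$, and so $d_i<3/4$.

(4) Let $B=C-(H-I)P$. Since $(H-I)P$ is the positive part of $H-I$, we have $B\preceq C$ and $B\preceq I-D$. Balance gives $B_{jj}=P_{jj}\ge\kappa h$. Since $c$ is Lipschitz,

$$
B_{jj}+B_{mm}-2B_{jm}\le C_{jj}+C_{mm}-2C_{jm}\le Kh^2|j-m|.
$$

Hence $B_{jm}\ge\kappa h$ when $j,m$ lie in a sufficiently short interval of fixed length. Let $v_j=1/(1-d_j)$ on such an interval and $v_j=0$ elsewhere. Then $\kappa h(\sum v_j)^2\le v^TBv\le\sum v_j$. A bounded number of these intervals covers the range of summation. □

Put $\ell(x)=\min\{x/10,\,(L-x)/10,\,L/\log L\}$, and let $\ell_0$ be a large constant. A *window of size* $\ell$ is an interval $\mathcal I=[x-\ell,x+\ell]$ with $\ell=\ell(x)\ge\ell_0$. We write $m\mathcal I$ for its concentric dilation. A *cutoff* is a function $0\le\chi\le1$ supported in $4\mathcal I$ with $|\chi'|\le K/\ell$ and $|\chi''|\le K/\ell^2$. We identify it with the diagonal matrix with entries $\chi_i=\chi(ih)$.

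The matrix $T=\chi C^{-1}-C^{-1}\chi$ satisfies, for any state,

$$
\|Ty\|_-\le\frac K\ell\|y\|_+,\qquad\sum_a\|Ty_a\|_-^2\le\frac K\ell,\qquad\sum_a|y_a^TT\chi y_a|\le\frac K\ell. \tag{15}
$$

To see this, write $T=T_J+T_Q$ according to (10). With $\omega_i=h^{-2}p_i(\chi_{i+1}-\chi_i)$ we have

$$
(T_Jy)_i=\omega_i(y_{i+1}-y_{i-1})+(\omega_i-\omega_{i-1})y_{i-1},\qquad|\omega_i|\le\frac K{h\ell},\quad|\omega_i-\omega_{i-1}|\le\frac K{\ell^2}.
$$

So $T_Jy$ is supported in $5\mathcal I$ and $\|T_Jy\|_2\le K\|y\|_+/\ell$. By antisymmetry and duality, $\|T_Jy\|_-^2\le K\ell^{-2}\sum_{i\in5\mathcal I}y_i^2$. Also $\|T_Qy\|_-\le K\sqrt h\sum_{i,j}|Q_{ij}||y_j|$. The first two bounds now follow from (10), (11) and $\sum_ay_a(i)^2\le Kh$. The third follows from

$$
y^TT\chi y=-\tfrac12\sum_{i,j}(C^{-1})_{ij}(\chi_i-\chi_j)^2y_iy_j,
$$

whose coefficients have absolute sum at most $K/(h\ell)$.

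**Lemma 4.2.** *Let $(d,P)$ be balanced, and let $(\tilde d,\tilde P)$ be a state with $\tilde d\le3/4$ and defect $\tilde F$. Put $\delta=d-\tilde d$. For every cutoff of a window of size $\ell$,*

$$
\kappa h\sum_i\chi_i^2\delta_i^2\le-\sum_i\chi_i^2\delta_i\tilde F_i+\frac K\ell.
$$

**Proof.** We mark objects of the second state by a tilde, and call its eigenvalues $\mu_b$. Let $\Delta$ be the diagonal matrix with entries $\chi_i\delta_i$, and let $M^2=h\|\Delta\|_F^2$. Define

$$
x_{ab}=u_a^T\chi\tilde u_b,\qquad s_{ab}=u_a^T\Delta\tilde u_b,\qquad t_{ab}=y_a^TT\tilde y_b,\qquad m_{ab}=(1+\lambda_a)(1+\mu_b)t_{ab}.
$$

Since $H\chi-\chi\tilde H=\Delta+CTC$, and by (13) and (15),

$$
(\lambda_a-\mu_b)x_{ab}=s_{ab}+m_{ab},\qquad\sum_{a,b}t_{ab}^2\le K/\ell. \tag{16}
$$

By (6), the quantity $S=\sum_i\chi_i^2\delta_i(F_i-\tilde F_i)$ equals

$$
S=\sum_{a,b}\Big[s_{ab}^2-\big((1-\theta_a)\lambda_a-(1-\tilde\theta_b)\mu_b\big)x_{ab}s_{ab}\Big].
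$$

We add to it $S'=4\sum_{a,b}(\theta_a-\tilde\theta_b)t_{ab}x_{ab}$, which will turn out to be small.

The $(a,b)$ term of $S+S'$ is affine in $\theta_a$ and $\tilde\theta_b$. It is therefore the average, with product weights, of its values at the four corners $(\theta_a,\tilde\theta_b)\in\{0,1\}^2$. We drop the indices. At $(1,1)$ the value is $s^2$, and at $(0,0)$ it is $-ms$. The corner $(1,0)$ has positive weight only if $\lambda\ge1\ge\mu$. With $\rho=4/((1+\lambda)(1+\mu))$, its value is

$$
s^2+x(\mu s+\rho m)=s^2+\frac{(\sqrt\mu\,s+\sqrt\rho\,m)^2+(\sqrt\mu-\sqrt\rho)^2sm}{\lambda-\mu}\ge\tfrac12s^2-Kt^2.
$$

Here we used $(\sqrt\mu-\sqrt\rho)^2\le|\mu-\rho|\le K\min(1,\lambda-\mu)$. If $\lambda=\mu=1$, then $s+m=0$ and the value is $s^2$. The corner $(0,1)$ is symmetric. Since $\sum_{a,b}\theta_as_{ab}^2=\operatorname{tr}P\Delta^2\asymp M^2$, we obtain

$$
S+S'\ge\kappa M^2-\frac K\ell-\sum_i\chi_i\delta_i\,\xi_i^TT\tilde\xi_i,\qquad\xi_i=C(I-P)e_i. \tag{17}
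$$

To bound the last sum, write $(I+H)(I-P)e_i=(1+d_i)e_i+r$. The coordinates of $r$ in the eigenbasis are $u_a(i)[(1-\theta_a)(\lambda_a-d_i)-\theta_a(1+d_i)]$, so $\|r\|_2^2\le Kh$. By (12), $\xi_i=Ge_i+G(I+D)^{-1}r$. Hence $\|\xi_i\|_+^2\le Kh$, and likewise for $\tilde\xi_i$. By (15) the last sum in (17) has modulus at most

$$
K\ell^{-1}h\sum_i|\chi_i\delta_i|\le KM/\sqrt\ell.
$$

It remains to bound $S'$. From $\tilde R\chi=\chi R+\tilde R(\Delta-CTC)R$ and $C\chi=\chi C+CTC$ we get

$$
C\tilde R\chi u_a=\chi y_a+\tilde GTy_a+C\tilde R\Delta Ru_a.
$$

Multiplying on the left by $y_a^TT$ gives

$$
\sum_bt_{ab}x_{ab}=y_a^TT\chi y_a+y_a^TT\tilde GTy_a+\frac1{1+\lambda_a}\sum_bt_{ab}s_{ab}.
$$

By (13), (15) and (16), $|\sum_{a,b}\theta_at_{ab}x_{ab}|\le K/\ell+KM/\sqrt\ell$. Exchanging the two states, and using $\tilde P_{ii}\le Kh$, gives the same bound for the other half of $S'$. Thus $S\ge\kappa M^2-KM/\sqrt\ell-K/\ell$, and the lemma follows. □

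## 5. Comparison with an explicit multiplier

Define $k_i\in(0,\pi)$ by $\Xi(k_i)=h^2/(2p_i)$, and put

$$
d_i^0=\frac{\sin k_i}{k_i+\sin k_i},\qquad\sigma_i(\xi)=\frac{h^2}{2p_i(1-\cos\xi)},\qquad\Theta_i=\sum_{m<i}k_m. \tag{18}
$$

The function $\sigma_i$ is the local Fourier symbol of $C$. Admissibility gives $k_i\asymp h$, $k_i\le\pi-\kappa$ and $\kappa\le d_i^0\le1/2$. Direct calculation gives

$$
d_i^0+\sigma_i(k_i)=1,\qquad\int_{k_i}^\pi\sigma_i\,d\xi=k_id_i^0. \tag{19}
$$

The *reference state* $(d^0,P^0)$ is obtained by letting $P^0$ be the spectral projection of $H^0=C+D^0$ on $(1,\infty)$. Its defect is $F^0$.

For $z=e^{-\mathrm i\tau}$ with $0\le\tau<\pi$, define, with principal branches,

$$
k_i(z)=2\arcsin\frac h{2\sqrt{p_i(z-d_i^0)}}.
$$

Then $2p_i(1-\cos k_i(z))=h^2/(z-d_i^0)$ and $k_i(1)=k_i$. The number under the arcsine has modulus $\asymp h$ and at most $1-\kappa$. Its argument lies in $[\tau/2,\pi/2]$. Consequently

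$$
\begin{gathered}
|k_i(z)|\asymp|\sin k_i(z)|\asymp h,\qquad\operatorname{Im}k_i(z)\ge\kappa h\tau,\qquad|k_{i+1}(z)-k_i(z)|\le Kh/N,\\
k_i(z)=k_i+\mathrm i\gamma_i\tau+O(h\tau^2),\qquad\gamma_i=\frac{\tan(k_i/2)}{1-d_i^0}\asymp h.
\end{gathered} \tag{20}
$$

Fix a window $\mathcal I$ of size $\ell$ and an index $j\in4\mathcal I$. Let $\Omega=\{i:h|i-j|\le\ell\}$. Let $\psi$ be a function with the bounds of a cutoff that vanishes outside $\Omega$ and equals 1 for $h|i-j|\le\ell/2$. Our approximate Green function is

$$
g_i=\frac{\mathrm ih^2\,\psi_iE_i}{2p_j\sin k_j(z)},\qquad E_i=\exp\Big(\mathrm i\sum_{m=\min(i,j)}^{\max(i,j)-1}k_m(z)\Big). \tag{21}
$$

By (20), $|E_i|\le e^{-\kappa\tau h|i-j|}$ and $|g_i|\le Kh|E_i|$.

**Lemma 5.1.** *Let $(d,P)$ be a state and $\delta=d-d^0$. Suppose that $d\le3/4$ on $\Omega$ and $h\sum_\Omega\delta_i^2\le K/\ell$. Then for $m=0,1,2$,*

$$
(H^m(I-P))_{jj}-d_j^m=U_{m,j}+\frac1\pi\operatorname{Re}\int_{1/\ell}^\pi\sum_i\frac{z^{m+1}g_i^2\,\delta_i}{(z-d_i^0)^2(z-d_j^0)^2}\,d\tau+O(hr_j), \tag{22}
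$$

*where*

$$
U_{m,j}=\frac1\pi\int_{k_j}^\pi(d_j^0+\sigma_j)^md\xi-(d_j^0)^m,\qquad r_j=\frac1\ell+|\delta_j|+h\sum_{i\in\Omega}\delta_i^2\int_{1/\ell}^\pi e^{-\kappa\tau h|i-j|}\frac{d\tau}\tau.
$$

**Proof.** Put $W=(zI-D)^{-1}$, $W^0=(zI-D^0)^{-1}$, $A=C^{-1}-W$ and $\mathcal G(z)=(A^{-1})_{jj}$.

We first bound $A^{-1}$. Take the imaginary part of $\bar y^TAy$ if $\tau\le3\pi/4$, and the real part otherwise. This gives $\|Wy\|_2^2\le K\tau^{-1}|\bar y^TAy|$. Since $|W_{ii}|\ge1/2$, the same bound holds for $\|y\|_2^2$, for $|\bar y^TWy|$, and hence for $\|y\|_+^2$. Therefore

$$
|f^TA^{-1}f|\le K\tau^{-1}\|f\|_-^2.
$$

By (20), $((J-W^0)E)_i=(e_j)_i/g_j+O(|E_i|/L)$ for $1<i<N$. Hence $Ag=e_j+f$, where

$$
f=(W^0-W)g+Qg+f',\qquad|f_i'|\le Kh|E_i|\big(L^{-1}+\ell^{-1}\mathbf 1_{h|i-j|\ge\ell/3}\big).
$$

Moreover $\sum_i|E_i|^2\le K/(h\tau)$, $\|Qg\|_-\le K\sqrt h/L$ and $|g^TQg|\le Kh/L$. Since $A$ is symmetric, $\mathcal G(z)=g_j-g^Tf+f^TA^{-1}f$. Expanding $W-W^0$ to first order in $\delta$, we find for $\tau\ge1/\ell$ that

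$$
\mathcal G(z)=g_j+\sum_i\frac{g_i^2\delta_i}{(z-d_i^0)^2}+h\,O\Big(\frac1{\tau L}+\frac1{(\tau\ell)^2}+\frac h\tau\sum_{i\in\Omega}\delta_i^2|E_i|^2\Big). \tag{23}
$$

The first two terms are $O(h)$, because $h\sum_\Omega|\delta_i|\le K$. In particular $|\mathcal G(z_0)|\le Kh$ at $z_0=e^{-\mathrm i/\ell}$.

Next we use the resolvent identities

$$
\big((zI-H)^{-1}\big)_{jj}-\frac1{z-d_j}=\frac{\mathcal G(z)}{(z-d_j)^2},\qquad\mathcal G(z)=C_{jj}+\sum_a\frac{(Cu_a)_j^2}{z-\lambda_a}.
$$

The left side of (22) is the sum of the residues of $z^m\mathcal G(z)/(z-d_j)^2$ in $|z|<1$, plus a fraction of the residue at $z=1$. We claim that it equals

$$
\frac1{2\pi\mathrm i}\int_\Gamma\frac{z^m\mathcal G(z)}{(z-d_j)^2}\,dz+O(h/\ell),
$$

where $\Gamma$ is the unit circle without the arc $|\arg z|<1/\ell$.

Indeed, the imaginary part of $\mathcal G(z_0)$ gives $\sum_a(Cu_a)_j^2|z_0-\lambda_a|^{-2}\le Kh\ell$. Let $\mathcal G_1$ collect the terms with $|\lambda_a-1|\le1/\ell$. Their numerators sum to $O(h/\ell)$. So $\mathcal G_1$ contributes $O(h/\ell)$ to the residues. It also contributes $O(h/\ell)$ to the integral, since $\int_\Gamma dz/(z-t)$ is uniformly bounded for real $t>0$. On the omitted arc, $\mathcal G-\mathcal G_1$ differs by $O(h)$ from its value at $z_0$, and so is $O(h)$. The residue theorem for this part proves the claim.

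Now insert (23) and use conjugation symmetry. The error term integrates to $O(hr_j)$, because $\ell\le L/\log L$. Replacing $d_j$ by $d_j^0$ in the denominator costs $O(h|\delta_j|)$. Finally, the Fourier formula for the Green function with constant coefficients reads

$$
\frac{g_j}{(z-d_j^0)^2}=\frac1\pi\int_0^\pi\Big(\frac1{z-d_j^0-\sigma_j(\xi)}-\frac1{z-d_j^0}\Big)d\xi.
$$

After restoring the omitted arc at cost $O(h/\ell)$, Cauchy's formula shows that the term $g_j$ contributes $U_{m,j}$. □

By (19), $U_{0,j}=-k_j/\pi$ and $U_{1,j}=0$. For the reference state we have $\delta=0$, so the error in (22) is $O(h/\ell)$ on $4\mathcal I$. Near the endpoints we use Lemma 4.1(1) instead. Since $\int_0^Ldx/\max(\ell_0,\ell(x))\le K\log L$, summation gives

$$
\begin{gathered}
\|F^0\|_1=O(\log L),\qquad\operatorname{tr}P^0=N\nu(h)+O(\log L),\\
\operatorname{tr}\big((H^0)^2(I-P^0)\big)-\|d^0\|_2^2=\sum_jU_{2,j}+O(\log L).
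\end{gathered} \tag{24}
$$

**Lemma 5.2.** *Let $(d,P)$ be balanced and $\delta=d-d^0$. For every window, $h\sum_{i\in3\mathcal I}\delta_i^2\le K/\ell$, and $d<3/4$ on $2\mathcal I$.*

**Proof.** Apply Lemma 4.2 with the reference state and a cutoff equal to 1 on $3\mathcal I$. Since $F_i^0=O(h/\ell)$ on $4\mathcal I$, the number $M^2=h\sum\chi_i^2\delta_i^2$ satisfies $\kappa M^2\le KM/\sqrt\ell+K/\ell$. This proves the first statement. If $d_i\ge3/4$ for some $i\in2\mathcal I$, then Lemma 4.1(3) and $d^0\le1/2$ give $M^2\ge\kappa$. This is impossible when $\ell_0$ is large. □

Lemma 5.2 bounds the growth of our recurrence by a constant factor per window. There are about $\log L$ windows, so this is not enough. The next lemma gains an extra factor at the resonant frequency.

**Lemma 5.3.** *In the setting of Lemma 5.2, let $\chi$ be a cutoff supported in $\mathcal I$. Let $b$ be a complex sequence supported in $\mathcal I$ with $|b_i-b_j|\le K\sqrt{h|i-j|/\ell}$ for all $i,j\in\mathbb Z$. Then*

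$$
\Big|h\sum_i\chi_i\delta_ie^{2\mathrm i\Theta_i}b_i\Big|\le\frac K{\sqrt{\log\ell}}.
$$

**Proof.** By Lemma 5.2, formula (22) applies for $j\in\mathcal I$. For $m=1$, its left side and $U_{1,j}$ both vanish. We multiply it by $\chi_j^2\delta_j$ and sum over $j$. The remainders contribute at most $Kh\sum_{j\in\mathcal I}|\delta_j|r_j\le K/\ell$. For the last part of $r_j$ this follows from

$$
h\sum_{j\in\mathcal I}|\delta_j|e^{-\kappa\tau h|i-j|}\le K(\tau\ell)^{-1/2}.
$$

Across $2\mathcal I$, the quantities $p_i$, $\sin k_i$, $d_i^0$ and $\gamma_i$ change by a relative amount $O(\ell/L)$. Also $|\chi_i-\chi_j|+|1-\psi_i^2|\le Kh|i-j|/\ell$. So (20) and (21) give, for $j\in\mathcal I$ and $i\in2\mathcal I$,

$$
\begin{aligned}
\frac{\chi_j^2z^2g_i^2}{(z-d_i^0)^2(z-d_j^0)^2}={}&-\eta h^2\chi_i\chi_j\,e^{2\mathrm i|\Theta_i-\Theta_j|-2\gamma\tau|i-j|}\\
&+O\Big(h^2\Big(\tau+\frac\ell L+\frac1{\tau\ell}\Big)e^{-\kappa\tau h|i-j|}\Big).
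\end{aligned}
$$

Here $\eta\asymp1$ and $\gamma\asymp h$ are positive and depend only on the window. The error matrix has absolute row and column sums at most $Kh\tau^{-1}(\tau+\ell/L+1/(\tau\ell))$. The integral of this bound over $[1/\ell,\pi]$ is $O(h)$. Hence the error matrix contributes at most $Kh\sum_{2\mathcal I}\delta_i^2\le K/\ell$. With $f_i=\chi_i\delta_ie^{2\mathrm i\Theta_i}$ we conclude that

$$
\int_{1/\ell}^\pi h^2\sum_{i,j}f_i\bar f_j\,e^{-2\gamma\tau|i-j|}\,d\tau\le\frac K\ell. \tag{25}
$$

Let $\mathcal M_\tau$ be convolution on $\mathbb Z$ with the probability distribution proportional to $e^{-2\gamma\tau|m|}$. Then $0\preceq\mathcal M_\tau\preceq I$, and the integrand in (25) is at least $\kappa h\|\mathcal M_\tau f\|_2^2/\tau$. So for some $\tau\in[\ell^{-1/2},1]$ we have $h\|\mathcal M_\tau f\|_2^2\le K/(\ell\log\ell)$.

For this $\tau$ we have $\|b-\mathcal M_\tau b\|_\infty\le K\ell^{-1/4}$. Also $h\|b\|_2^2\le K\ell$ and $h\|f\|_1\le K$. Therefore

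$$
h|f^Tb|\le h\|\mathcal M_\tau f\|_2\|b\|_2+K\ell^{-1/4}\le K/\sqrt{\log\ell}.\qquad\square
$$

## 6. Analysis for the exactness

**Lemma 6.1.** *For a balanced state at an admissible level, $\dim\ker(H-I)\le1$.*

**Proof.** Consider the recurrence

$$
q_i=q_{i-1}-\frac{hy_i}{1-d_i},\qquad y_{i+1}=y_i+\frac{hq_i}{p_i},\qquad1\le i<N. \tag{26}
$$

We first show that its transfer matrices $(y_i,q_{i-1})\mapsto(y_j,q_{j-1})$, $i<j$, have norm at most $e^{K\sqrt{\log L}}$.

The set where $\ell(x)\le2\ell_0$ consists of two end intervals of bounded length. By Lemma 4.1(4), the transfer matrices within them are bounded. On the remaining interval take a Whitney partition $\sum\chi^2=1$. Each $\chi$ is a cutoff supported in its own window, and the windows have bounded overlap. Their sizes satisfy

$$
\sum\frac1\ell\le K,\qquad\sum\frac1{\sqrt{\log\ell}}\le K\int_{\ell(x)\ge\ell_0/2}\frac{dx}{\ell(x)\sqrt{\log\ell(x)}}\le K\sqrt{\log L}. \tag{27}
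$$

For a nonzero real solution of (26), define $Z_i=|Z_i|e^{\mathrm i\alpha_i}$ by

$$
y_i=\operatorname{Re}Z_i,\qquad q_{i-1}=h^{-1}p_i\operatorname{Re}\big((1-e^{-\mathrm ik_i})Z_i\big).
$$

Then $|Z_i|\asymp|y_i|+|q_{i-1}|$, and substitution in (26) gives

$$
Z_{i+1}=e^{\mathrm ik_i}(Z_i+\mathrm iv_i\operatorname{Re}Z_i)\big(1+O(1/N)\big),\qquad v_i=\frac{h^2}{p_i\sin k_i}\Big(\frac1{1-d_i}-\frac1{1-d_i^0}\Big).
$$

On a window, Lemma 5.2 shows that $v_i$ is small and that $v_i=\eta_ih\delta_i+O(h\delta_i^2)$. Here $\eta_i=h/(p_i(1-d_i^0)^2\sin k_i)$ satisfies $\eta_i\asymp1$ and $|\eta_{i+1}-\eta_i|\le K/N$. Taking logarithms, we get

$$
\begin{aligned}
\log|Z_{i+1}|-\log|Z_i|&=\tfrac12\eta_ih\delta_i\sin2\alpha_i+O(h\delta_i^2+1/N),\\
\alpha_{i+1}-\alpha_i&=k_i+O(h|\delta_i|+1/N).
\end{aligned} \tag{28}
$$

By the second equation, Lemma 5.2 and the Cauchy–Schwarz inequality, the sequence $b_i=\chi_i\eta_ie^{2\mathrm i(\alpha_i-\Theta_i)}$ satisfies the hypothesis of Lemma 5.3. Hence

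$$
\Big|h\sum_i\chi_i^2\eta_i\delta_i\sin2\alpha_i\Big|\le K/\sqrt{\log\ell}.
$$

Now sum the first equation of (28) between any two indices. By (27), the error terms total $O(1)$, and the windows lying between the two indices contribute $O(\sqrt{\log L})$. A bounded number of windows contain one of the two indices, and each contributes $O(1)$ by Lemma 5.2. This proves the bound on the transfer matrices.

Suppose that $\dim\ker(H-I)\ge2$. Then the kernel contains a vector $u\ne0$ whose first entry is zero. The vector $y=Cu=(I-D)u$ is nonzero and satisfies

$$
y_1=0,\qquad Jy=(I-D)^{-1}y-Qy.
$$

This is (26) with the extra term $h(Qy)_i$ in the equation for $q_i$, and with initial data $y_1=q_0=0$. Variation of constants and (10) give

$$
\|y\|_\infty\le Ke^{K\sqrt{\log L}}\,h\|Qy\|_1\le KL^{-1}e^{K\sqrt{\log L}}\,\|y\|_\infty.
$$

This is impossible for large $L$. □

We now return to the original scale. It remains to show that the level in Lemma 3.1 is admissible. The function

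$$
\Psi(d,s)=\min_X\big\{\|C+D-X\|_F^2-\|d\|_2^2+s\operatorname{rank}X\big\}
$$

is concave in $(d,s)$, being a minimum of affine functions. For a state at level $\lambda$, the matrix $P$ is a convex combination of projections $P'$ such that $X=HP'$ attains this minimum at $s=\lambda^2$. Hence

$$
\Psi(d,\lambda^2)=\operatorname{tr}\big(H^2(I-P)\big)-\|d\|_2^2+\lambda^2\operatorname{tr}P, \tag{29}
$$

and $(-2F,\operatorname{tr}P)$ is a supergradient of $\Psi$ at $(d,\lambda^2)$.

**Proof of Theorem 3.1.** Let $d^*$ minimize $V$, and let $\lambda$ be its level. Put $\bar\lambda=1/(N\bar h^2)$, where $\nu(\bar h)=n/N$. Since $\nu'\asymp1$, we have $N\bar h\asymp n$. We can therefore fix a small $\eta>0$ such that, for large $n$, all levels between $(1-2\eta)\bar\lambda$ and $(1+2\eta)\bar\lambda$ are admissible.

Take the reference state at level $\mu=(1\pm\eta)\bar\lambda$. By (24),

$$
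\mp(\operatorname{tr}P^0-n)\ge\kappa n,\qquad\|F^0\|_1\le K\mu\log n.
$$

At $(d^*,\lambda^2)$ the function $\Psi$ has the supergradient $(0,n)$. Monotonicity of supergradients gives

$$
(\mu^2-\lambda^2)(\operatorname{tr}P^0-n)\le2(d^0-d^*)^TF^0\le K\max(\lambda,\mu)^2\log n.
$$

If $\lambda>(1+2\eta)\bar\lambda$, choose the upper sign. If $\lambda<(1-2\eta)\bar\lambda$, choose the lower sign. In either case the left side is at least $\kappa\max(\lambda,\mu)^2n$, which is impossible for large $n$. Thus $\lambda$ is admissible, and Lemma 6.1 proves the first statement.

It follows that $P$ is the projection on the first $n$ eigenvectors. So $C(d^*)=HP$ is positive semidefinite and, by balance, feasible. Every feasible $X$ satisfies

$$
\|C-X\|_F^2=\|H-X\|_F^2-\|d^*\|_2^2.
$$

Since $\lambda_n(H)>\lambda_{n+1}(H)>0$, the matrix $HP$ is the unique best approximation of rank at most $n$ to $H$. This proves the second statement, as in [15].

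By Lemma 3.1, a minimizing sequence for $V$ is bounded. Each accumulation point is a minimizer. At such a point $C(\cdot)$ is continuous by the first statement, and equals the unique solution by the second. This proves the third statement. □

**Proof of Theorem 3.2.** The concave function $\Psi(d,s)-ns$ is maximal at $(d^*,\lambda^2)$. By (29) and Theorem 3.1, its value there is $\varepsilon_n^2$. For the reference state at level $\bar\lambda$, the supergradient inequality and (24) give

$$
\begin{aligned}
0\le\varepsilon_n^2-\big(\Psi(d^0,\bar\lambda^2)-n\bar\lambda^2\big)
&\le-2(d^*-d^0)^TF^0+(\lambda^2-\bar\lambda^2)(\operatorname{tr}P^0-n)\\
&\le K\bar\lambda^2\log n.
\end{aligned}
$$

Using (24), (29) and (19), we obtain

$$
\varepsilon_n^2=\bar\lambda^2\Big(\sum_jU_{2,j}+O(\log n)\Big),\qquad\pi U_{2,j}=k_j(d_j^0)^2+\int_{k_j}^\pi\sigma_j^2\,d\xi\asymp\bar h,
$$

where $d_j^0$ and $\sigma_j$ are as in (18). Now $\bar\lambda\bar h^2=1/N$ and $k_jd_j^0=\bar h^2\cot(k_j/2)/(2p_j)$. Also

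$$
\int_k^\pi\frac{d\xi}{(1-\cos\xi)^2}=\frac12\cot\frac k2+\frac16\cot^3\frac k2.
$$

Replacing the sum by an integral, with relative error $O(1/N)$, proves (8).

Put $B=\int_0^1\sqrt\beta\,dt$. Since $\Xi(k)\sim k^2/4$ at 0, we have $k\sim\pi n\sqrt\beta/(NB)$ uniformly as $n/N\to0$. The bracket in (8) is asymptotic to $16/(3k^3)$. Hence

$$
\varepsilon_n^2\sim\frac{16N^2B^4}{3\pi^4n^3}.
$$

Finally, we count the eigenvalues of $C$ above a level for which $h\to0$ and $L\to\infty$. By (11), this count lies between the numbers of eigenvalues of $J$ below $1-K/L$ and below $1+K/L$. Cut the chain into $m$ nearly equal blocks, which changes these numbers by at most $m$. On each block, $p_i$ is constant up to a factor $1+O(1/m)$. A block of $M$ indices with constant coefficient $p$ has the eigenvalues $4ph^{-2}\sin^2(\pi r/(2M))$, $0\le r<M$. Letting $m\to\infty$ slowly, we find that the count is asymptotic to $\sqrt2\,BL/\pi$.

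Thus $\lambda_j(C)\sim2NB^2/(\pi j)^2$ for $1\ll j\ll N$. Lemma 2.1 controls the remaining tail, and so

$$
\sum_{j>n}\lambda_j(C)^2\sim\frac{4N^2B^4}{3\pi^4n^3}.
$$

This proves (9). □

## 7. Conclusion

For kernels satisfying (A1)–(A3), including the family (2), the eigenvalue hypothesis of the Lagrange multiplier method holds automatically when $n_0\le n\le\nu_0N$. In this range the nonconvex problem (1) is solved by one convex minimization and one spectral decomposition. To leading order its optimal error depends on the kernel only through the local decorrelation rate $\beta$. We have not obtained a useful numerical value of $n_0$, and we do not know whether the threshold $\nu_*$ is sharp when $\beta$ is not constant.

## Appendix A. Proof of Lemma 2.1

The kernel $c_0(s,t)=1+2\int_0^{\min(s,t)}\beta$ is the reproducing kernel of the Sobolev space $H^1[0,1]$ with inner product

$$
\langle f,g\rangle=f(0)g(0)+\int_0^1\frac{f'g'}{2\beta}.
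$$

Let $r=c-c_0$. By the definition of $\beta$, the derivatives $r_s$ and $r_t$ are continuous across the diagonal. By symmetry, so is $r_{st}$. Put

$$
\omega_1(s)=\frac{r_s(s,0)}{2\beta(s)},\qquad\omega(s,t)=\frac{r_{st}(s,t)}{4\beta(s)\beta(t)},
$$

$$
\Lambda(f,g)=r(0,0)f(0)g(0)+g(0)\!\int\omega_1f'+f(0)\!\int\omega_1g'+\iint\omega(s,t)f'(s)g'(t)\,ds\,dt.
$$

The fundamental theorem of calculus gives $r(s,t)=\Lambda(c_0(s,\cdot),c_0(t,\cdot))$.

The function $\omega$ is continuous, and it is $C^2$ on each triangle. We integrate by parts in each variable. The jump of $\omega_s$ contributes a measure on the diagonal, and the boundary terms contribute measures on the edges. We obtain a finite signed measure $\zeta$ on $[0,1]^2$ such that

$$
\Lambda(f,g)=\iint f(s)g(t)\,d\zeta(s,t).
$$

Since $H^1$ embeds compactly in $C[0,1]$, we have $\Lambda(f,g)=\langle\mathcal Zf,g\rangle$ for a compact symmetric operator $\mathcal Z$. If $f=\int c_0(\cdot,t)\,d\mu(t)$ for a finite measure $\mu$, then

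$$
\iint c\,d\mu\,d\mu=\langle(I+\mathcal Z)f,f\rangle.
$$

Such $f$ are dense, so $I+\mathcal Z\succeq0$. Every element of the range of $\mathcal Z$ has this form, so (A3) shows that $I+\mathcal Z$ is injective. By compactness it is boundedly invertible. Restricting to measures on the grid gives

$$
\kappa C_0\preceq C\preceq KC_0,\qquad C_0=(c_0(i/N,j/N)).
$$

The matrix $C_0$ is the covariance of a sequence with independent increments, so

$$
y^TC_0^{-1}y=\frac{y_1^2}{(C_0)_{11}}+N\sum_{i<N}p_i(y_{i+1}-y_i)^2.
$$

Comparison with the Laplacian of a path gives $\lambda_j(C)\le KN/j^2$ for $j\ge2$. For $j=1$ this follows from the trace.

Let $f_i=\sum_j(C_0^{-1})_{ij}\,c_0(j/N,\cdot)$. These are hat functions, affine in the variable $\int_0^t\beta$ between grid points, with $f_i\ge0$ and $\sum_if_i\le1$. The matrix $Z=C_0^{-1}(C-C_0)C_0^{-1}$ has entries $\Lambda(f_i,f_j)$. Hence $\sum_{i,j}|Z_{ij}|$ is at most the total variation of $\zeta$. Finally,

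$$
C^{-1}=C_0^{-1}-Z+Z\,(C_0C^{-1}C_0)\,Z.
$$

Since $0\preceq C_0C^{-1}C_0\preceq KC_0$, the middle factor has bounded entries. So the absolute values of the entries of $C^{-1}-C_0^{-1}$ have bounded sum, which proves (3). □
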